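# Construction of Nonparametric Bayesian Models in Uncountable Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when finite-dimensional conditional distributions, consistent only almost everywhere, extend to a regular conditional probability on an infinite product space. Orbanz (2009) proved that they do in countably many dimensions and left the uncountable case open. We show that the extension exists for every index set, without completing the conditioning σ-algebra and without axioms beyond ZFC. We then treat extensions that must serve an arbitrary family of priors at once, and show that (i) they always exist in at most $\aleph_2$ dimensions, and can fail to exist in any larger number; (ii) they can always be generated from independent noise in at most $\aleph_1$ dimensions, and this bound is also exact; and (iii) generation from noise is always possible, in all dimensions, if and only if the priors are dominated. As applications, we remove two hypotheses from the conjugacy theorem for projective limit models and construct posteriors for random measures on uncountable products.

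## 1 Introduction

Many nonparametric Bayesian models are specified through finite-dimensional marginals, and their natural index sets are uncountable. A Gaussian process has one coordinate for each point of the line, and a Dirichlet process has one for each Borel set. For a prior this causes no difficulty, since Kolmogorov's extension theorem allows any index set. Likelihoods and posteriors, however, are conditional probabilities. Each of their consistency equations holds only outside a null set, and uncountably many null sets can cover the whole space.

Orbanz [15, Theorem 2] proved an extension theorem for conditional probabilities on countable products and listed uncountable dimensions as an open question. The later version [16, Theorem 1] covers more general projective systems, but its index set is still countable.

Three kinds of results are available in uncountable dimensions. If the consistency equations hold at *every* parameter value, Kolmogorov's theorem applies pointwise; see Forré [3, Theorem 7.29]. For a single measure, disintegration theorems based on liftings give a family of measures that is measurable for the *completion* of the conditioning σ-algebra; see Pachl [18] and Fremlin [4, 452I, 452N]. Finally, Jamneshan and Tao [7, Theorem 1.6] obtain disintegrations after replacing the given spaces by Stone spaces. None of these gives the conclusion of [15] under its remaining hypotheses. Completion is a real loss, since the resulting family need not be integrable against any other prior. Nor can the lifting argument simply be run without completion, because consistently with ZFC, Lebesgue measure has no Borel linear lifting [1].

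We prove that the countability hypothesis in [15, Theorem 2] can be deleted. We also determine how far the theorem extends when "almost everywhere" refers to a whole family of priors, as it does when a hyperparameter is left free. The table shows the exact range of dimensions in which every consistent family has an extension of the given type.

| Null sets defined by | Regular conditional probability | Measurable function of parameter and noise |
|---|---|---|
| One prior, or a dominated family | any dimension | any dimension |
| An arbitrary family of priors | at most $\aleph_2$ | at most $\aleph_1$ |

For processes indexed by $\mathbb R$, the extension theorem for arbitrary families of priors is therefore equivalent to $2^{\aleph_0}\le\aleph_2$. We exhibit one model, with three real parameters, that has an extension exactly when this inequality holds.

## 2 Formal Setup and Notation

Let $E$ be a set and $\mathcal F(E)$ the set of its finite subsets. Each $i\in E$ labels an *axis* $S_i$. Except in Sec. 5, axes are nonempty standard Borel spaces. For $D\subset E$, the space $S^D=\prod_{i\in D}S_i$ carries the product σ-algebra, and $S^\emptyset$ is a single point. We write $\pi_D$ for the projection onto $S^D$ from any larger product, and also for the induced map on measures. We often use the fact that a measurable real function on a product depends on only countably many coordinates.

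The condition lives in an arbitrary measurable space $(\Omega,\mathcal C)$. A *kernel* from $\Omega$ to a measurable space is a function $K(A|\omega)$ that is a probability measure in $A$ for every $\omega$, and is $\mathcal C$-measurable in $\omega$ for every $A$. No σ-algebra is completed in this paper.

We fix a σ-ideal $\mathcal N$ of $\mathcal C$. Its members are called *negligible*, and "a.e." means "outside a negligible set". The ideal satisfies the *countable chain condition* (ccc) if every disjoint family of sets in $\mathcal C\setminus\mathcal N$ is countable. In that case:

> **(∗)** Every family $\mathcal G\subset\mathcal C$ has a countable subfamily whose union contains each member of $\mathcal G$ up to a negligible set.

Indeed, otherwise one could recursively choose $G_\xi\in\mathcal G$, $\xi<\omega_1$, such that none of the disjoint sets $G_\xi\setminus\bigcup_{\eta<\xi}G_\eta$ is negligible.

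**Example: One prior.** In [15], parameter variables $\Theta^I$ are defined on a probability space $(\Omega,\mathcal A,\mathbb P)$. There $\mathcal C=\sigma(\Theta^I:I\in\mathcal F(E))$, and $\mathcal N$ consists of the $\mathbb P$-null sets in $\mathcal C$. This ideal is ccc. To obtain kernels that are functions of the parameter, take $\Omega$ to be the parameter space itself.

**Example: A family of priors.** A family $\mathcal P$ of probability measures on $\mathcal C$ defines the ideal
$$\mathcal N(\mathcal P)=\{N\in\mathcal C: P(N)=0\text{ for all }P\in\mathcal P\}.$$
The family is *dominated* if its members are all absolutely continuous with respect to one probability measure. Then $\mathcal N(\mathcal P)$ is ccc. Nonparametric families are often undominated.

### 2.1 Construction of Kernels from Exact Marginals

Without exceptional sets, extension is straightforward. The following statement is known [3, 15].

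**Theorem 1 (Pointwise Kolmogorov Extension).** *Let $Q^I$, $I\in\mathcal F(E)$, be kernels from $\Omega$ to $S^I$ such that $\pi_IQ^J=Q^I$ at every $\omega$ whenever $I\subset J$. Then there is a unique kernel to $S^E$ with these marginals at every $\omega$.*

Kolmogorov's theorem supplies the measure at each $\omega$. The events whose probability is measurable in $\omega$ form a λ-system containing the cylinder sets, so the result is a kernel.

For countable $E$, almost everywhere consistency reduces to Theorem 1, because the union of all exceptional sets is negligible. For uncountable $E$, there may be no $\omega$ at which the given measures are consistent.

## 3 Extension of Conditional Models

The first notion below is that of [15], stated for a general ideal.

**Definition 1 (Conditional Projectivity, Limits and Samplers).** A family of kernels $P^I$ from $\Omega$ to $S^I$, $I\in\mathcal F(E)$, is *conditionally projective* if $\pi_IP^J=P^I$ a.e. whenever $I\subset J$.

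A *limit* of the family is a kernel $K$ from $\Omega$ to $S^E$ such that $\pi_IK=P^I$ a.e. for each $I\in\mathcal F(E)$.

A *sampler* consists of a probability space $(Z,\mathcal Z,\lambda)$ and $\mathcal C\otimes\mathcal Z$-measurable maps $g_i:\Omega\times Z\to S_i$ such that the kernel
$$K(A|\omega)=\lambda\{z:(g_i(\omega,z))_{i\in E}\in A\}\tag{1}$$
is a limit.

All exceptional sets may depend on the index sets involved. A sampler is a generative description of the model, in which each coordinate is computed from the parameter and from noise whose law does not depend on the parameter.

**Theorem 2 (Extension in Uncountable Dimensions).** *Let $(P^I)_{I\in\mathcal F(E)}$ be conditionally projective.*

*(i) If $\mathcal N$ is ccc, the family has a sampler, and hence a limit, whatever the cardinality of $E$. This applies to one prior and to any dominated family of priors.*

*(ii) For arbitrary $\mathcal N$, the family has a sampler if $|E|\le\aleph_1$.*

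*(iii) For arbitrary $\mathcal N$, the family has a limit if $|E|\le\aleph_2$.*

*Any two limits agree a.e. on each event. In the setting of one prior, suppose that $P^I$ is a conditional distribution of $X^I=(X_i)_{i\in I}$ given $\Theta^I$, and that $\sigma(\Theta^I)$ increases with $I$. Then every limit is a regular conditional distribution of $X^E$ given $\mathcal C$.*

Complete proofs of Theorems 2–6 are in the appendices.

*Proof Sketch.* For (i), well-order $E$. The chain condition provides, for each coordinate, countably many predecessors that predict it as well as any larger countable set of predecessors does. We draw the coordinate from its conditional law given these. The resulting process is defined at every $\omega$, and checking any one marginal involves only countably many exceptional sets. In (ii), the order can be chosen so that each coordinate has only countably many predecessors.

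For (iii), we again add one coordinate at a time, now to as many as $\aleph_1$ predecessors. A second induction couples it to a growing countable set of them. On the negligible set where the prescribed coupling conflicts with earlier choices, we use a conditionally independent coupling instead. □

The recursion in (i) is a transfinite form of the Ionescu Tulcea construction [8]. For a single measure, it is closely related to Maharam's decomposition of a measure algebra over a subalgebra [13], [4, §333], which gives another route to that case; we have not found the consequence for kernels stated. The coupling in (iii) is the classical gluing of two measures along a common marginal [19]. The bound $\aleph_2$ also occurs in Mokobodzki's construction of liftings [14], [4, §535], which assumes the continuum hypothesis.

One model shows that both cardinal bounds are exact. Let all axes be $\{-1,1\}$, and let the parameter be a subset $\theta\subset E$. Define
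$$P^I(\cdot|\theta)=\begin{cases}\text{uniform on }\{x\in S^I:x_a\ne x_b\}&\text{if }\theta\cap I=\{a,b\},\ a\neq b,\\ \text{uniform on }S^I&\text{if }|\theta\cap I|\ne2.\end{cases}\tag{2}$$
As in [15], each $P^I$ depends only on the finite-dimensional parameter $\theta\cap I$.

**Theorem 3 (Sharpness of the Bounds).** *The family (2) is conditionally projective in both of the following settings.*

*(i) Let $\Omega=\{0,1\}^E$ be the set of all subsets of $E$, with the product σ-algebra. Let the priors be the point masses at sets of size at most two. Then the family has a limit if and only if $|E|\le\aleph_2$, and a sampler if and only if $|E|\le\aleph_1$.*

*(ii) Let $E=\mathbb R$, and let $\Omega=\{\theta\in\mathbb R^3:\theta_1<\theta_2<\theta_3\}$ be the set of three-element subsets of $\mathbb R$, with its Borel σ-algebra. Let the priors be all atomless probability measures. Then the family has a limit if and only if $2^{\aleph_0}\le\aleph_2$.*

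*Proof Sketch.* Under a limit, each pair $a,b$ has opposite signs at $\theta=\{a,b,c\}$ for all but countably many $c$. If $|E|\ge\aleph_3$, some triple is exceptional for none of its three pairs. But three signs cannot be pairwise opposite. For a sampler, the exceptions are attached to single coordinates, and $\aleph_2$ coordinates suffice. □

The inconsistent triangle is the standard obstruction in the marginal problem [19]. The choice of the triple is a free set argument in the manner of Kuratowski [11] and Hajnal [6].

For samplers, the chain condition is necessary for each individual ideal.

**Theorem 4 (Characterization of Domination).** *Fix $(\Omega,\mathcal C,\mathcal N)$. Every conditionally projective family, over every index set, has a sampler if and only if $\mathcal N$ is ccc. If $\mathcal N=\mathcal N(\mathcal P)$, this holds if and only if $\mathcal P$ is dominated.*

*Proof Sketch.* Take $\aleph_1$ disjoint non-negligible sets, and index the coordinates by the nodes and branches of a wide tree of height $\omega_1$. On the $\xi$th set, each branch copies its node at level $\xi$. Given a sampler, we find a branch whose values form a nonseparable subset of $L^2(\lambda)$ as $\omega$ varies. This contradicts joint measurability. □

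## 4 Conjugacy

A projective family of priors extends to a prior by Kolmogorov's theorem. A family of likelihoods that is conditionally projective under this prior extends to a kernel by Theorem 2(i). Together they define the joint law of a parameter $\Theta^E$ and an observation $X^E$. We now consider the posterior, with hyperparameters held fixed as in [15, Theorem 3].

**Definition 2 (Posterior Index, after [15]).** A pair $(\Theta,X)$ is *conjugate with posterior index* $T$ if $T$ is a measurable map into some measurable space, and there is a kernel $k$ on that space with $\mathbb P(\Theta\in A|X)=k(A|T(X))$ almost surely for every event $A$.

**Theorem 5 (Posteriors and Conjugacy in Arbitrary Dimension).** *Let $\Theta^E$ and $X^E$ be random elements of products of standard Borel spaces, with $E$ arbitrary.*

*(i) For any random variable $Y$ with values in any measurable space $W$, there is a kernel $k$ on $W$ with $\mathbb P(\Theta^E\in A|Y)=k(A|Y)$ almost surely for every event $A$. In particular, a regular posterior exists.*

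*(ii) Suppose that each pair $(\Theta^I,X^I)$ is conjugate with index $T^I$. Let $T$ be a measurable map such that $T^I\circ\pi_I=\varphi_I\circ T$ for some measurable maps $\varphi_I$. Then $(\Theta^E,X^E)$ is conjugate with index $T$.*

The projection condition of [15, Theorem 3(i)] is the case $\varphi_I=\pi_I$. That theorem also assumes that $E$ is countable and that the finite-dimensional posteriors are conditionally projective. The second assumption typically fails in Gaussian process regression with noise, where observations outside $I$ are informative about $\Theta^I$. Neither assumption is needed here.

*Proof Sketch.* The conditional laws of $\Theta^I$ given the same variable $Y$ are automatically conditionally projective, which gives (i). Martingale convergence shows that the posterior depends on the data only through $T$. We then apply (i) to $Y=T(X^E)$. □

## 5 Construction of Hierarchical Models

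In a hierarchical model, a single coordinate may itself be a process or a random measure, and need not be standard Borel. The sampler of Theorem 2(i) lets us treat such axes. In this section, $\mathcal N$ is the null ideal of one probability measure $\mathbb P$, and all spaces are nonempty.

**Definition 3 (Admissible Spaces).** A *weak conditional* on a measurable space $(V,\mathcal V)$ is a family of measurable functions $Q(A|\cdot):\Omega\to[0,1]$, $A\in\mathcal V$, such that $Q(V|\cdot)=1$ a.e. and $Q(\bigcup_nA_n|\cdot)=\sum_nQ(A_n|\cdot)$ a.e. for each disjoint sequence. The space $V$ is *admissible* if every weak conditional on it, over every probability space, agrees with some kernel a.e. on each event.

Abstract conditional probabilities are weak conditionals, so a parameter in an admissible space always has a regular posterior. Standard Borel spaces are admissible, by the usual construction from conditional distribution functions [8, proof of Theorem 6.3].

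Let $\mathbf M(V)$ be the set of probability measures on $V$, with the σ-algebra generated by the evaluations $m\mapsto m(A)$. It is a subset of $[0,1]^{\mathcal V}$, so a kernel to $\mathbf M(V)$ has marginals on $[0,1]^I$ for $I\in\mathcal F(\mathcal V)$.

**Theorem 6 (General Axes and Random Measures).**

*(i) Let $V_i$, $i\in E$, be admissible. Let $Q^I$ be weak conditionals on the finite products $V^I$, with $\pi_IQ^J=Q^I$ a.e. on each event whenever $I\subset J$. Then there is a kernel $K$ to $V^E$ with $\pi_IK=Q^I$ a.e. on each event. Moreover, $V^E$ is admissible.*

*(ii) Let $V$ be admissible. A conditionally projective family $P^I$ on $[0,1]^I$, $I\in\mathcal F(\mathcal V)$, consists a.e. of the marginals of a kernel to $\mathbf M(V)$ if and only if the following hold:*

- *(a) For all disjoint $A,B\in\mathcal V$, the equations $x_V=1$ and $x_{A\cup B}=x_A+x_B$ have probability one under $P^{\{V,A,B,A\cup B\}}(\cdot|\omega)$ for a.e. $\omega$.*
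- *(b) The mean $A\mapsto\mathbb E\int x_A\,dP^{\{A\}}$ is countably additive.*

*Moreover, $\mathbf M(V)$ is admissible.*

The case of a single axis shows that admissibility is necessary in (i). For Polish $V$ and trivial $\mathcal C$, the criterion in (ii) is that of [17, Theorem 1.1].

*Proof Sketch.* For (i), apply Theorem 2(i) to the indicators of all events on all axes. Given the parameter and the noise, the indicators are deterministic. We can therefore regularize each axis separately, take the product measure, and integrate out the noise. For (ii), a sampler is itself a weak conditional on $V$, and its regular version is the required random measure. □

**A Construction Example.** The spatial Dirichlet process [5] is a prior on the law of a random field. Without assumptions on sample paths, its parameter space is $\mathbf M(\mathbb R^{\mathbb R^2})$, whose σ-algebra is not countably generated. By Theorem 6 this space is admissible. Hence every prior on it has a regular posterior under every observation model, and every draw from that posterior is a countably additive measure. The same argument covers any parameter space built from standard Borel spaces by repeatedly forming products and spaces of probability measures.

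## 6 Discussion and Conclusion

We have shown that conditional extension on product spaces needs no bound on the dimension for dominated priors, and have found the exact bounds for arbitrary priors.

The product structure is essential. The extension theorem of [16] for general directed systems cannot be proved in ZFC for uncountable index sets, even with finite spaces and surjective connecting maps. To see this, index a system by the finite subalgebras of the Lebesgue measure algebra of $[0,1]$. For each one, represent its atoms by a Borel partition, and send $\omega$ to the point mass at the atom containing it. These kernels are consistent a.e., and the projective limit space is the Stone space of the measure algebra. Let $\hat f$ be the continuous function on that space representing $f\in L^\infty$. If a Borel limit $K$ existed, then $f\mapsto\int\hat f\,dK$ would be a positive, unital, linear choice of Borel representatives. It is consistent with ZFC that no such choice exists [1, Theorem 1.2].

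The bound $\aleph_2$ also has a formulation without priors: every kernel to $\{-1,1\}^E$ defined on an arbitrary subset $\Omega_0$ of a measurable space extends to the whole space if and only if $|E|\le\aleph_2$. For sufficiency, extend each finite marginal by [10, Theorem 12.2], and apply Theorem 2(iii) with the ideal of measurable sets disjoint from $\Omega_0$. Necessity follows from Theorem 3(i), with $\Omega_0=\{\theta:|\theta|\le2\}$. The continuous analogue fails one cardinal earlier, by the theorem of Ditor and Haydon [2].

Two limitations remain. All our kernels are defined on the product σ-algebra, so properties such as path continuity still need a separate argument [16]. Also, Theorem 4 concerns samplers. We do not characterize the individual undominated families for which limits exist in every dimension; by Theorem 1, the family of all priors on $[0,1]$ is one of them.

## A Proof of Theorem 2

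**Preliminaries.** Write $D+e$ for $D\cup\{e\}$ when $e\notin D$. A *limit on $D$* is a limit of the subfamily $(P^I)_{I\in\mathcal F(D)}$. Let $M$ be a kernel from $\Omega$ to $S^D$, and let $q$ be a kernel from $\Omega\times S^{D'}$ to $S_e$, where $D'\subset D$. Define a kernel to $S^{D+e}$ by
$$(M\otimes q)(A\times B|\omega)=\int_A q(B|\omega,\pi_{D'}x)\,M(dx|\omega).$$
Then
$$\pi_D(M\otimes q)=M,\qquad \pi_{F+e}(M\otimes q)=(\pi_FM)\otimes q\quad\text{for }D'\subset F\subset D.\tag{3}$$
We use two standard facts, both valid for arbitrary measurable domains.

- *Disintegration* [9, Theorem 1.25]. If $F$ is countable and $L$ is a kernel from $\Omega$ to $S^{F+e}$, there is a kernel $q$ from $\Omega\times S^F$ to $S_e$ with $L=(\pi_FL)\otimes q$ at every $\omega$.
- *Randomization* [8, Lemma 3.22]. If $q$ is a kernel from $W$ to $S_e$, there is a measurable $f:W\times[0,1]\to S_e$ such that $f(w,\cdot)$ has law $q(\cdot|w)$ under Lebesgue measure, for every $w$.

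**Countable subsets.** Let $F\subset E$ be countable. The exceptional sets for the pairs $I\subset J$ in $\mathcal F(F)$ have a negligible union. On that union, replace each $P^I$, $I\in\mathcal F(F)$, by the point mass at the projection of one fixed point of $S^F$. Theorem 1 then gives a limit on $F$, which we call $P^F$. For finite $F$ we keep the given kernel. This is the argument of [15].

The σ-algebra of $S^F$ is generated by a countable algebra of cylinder sets. Hence the set on which two kernels to $S^F$ differ is measurable, and
$$\text{every limit on a countable set }F\text{ equals }P^F\text{ a.e.}\tag{4}$$
In particular, $\pi_FP^G=P^F$ a.e. for countable $F\subset G$. Each event in $S^E$ depends on countably many coordinates, so (4) also proves the uniqueness assertion.

**Parent sets.** Let $D\subset E$ and $e\in E\setminus D$. Call a countable set $D'\subset D$ a *parent set for $e$ in $D$* if there is a kernel $q$ from $\Omega\times S^{D'}$ to $S_e$ such that
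$$P^{F+e}=P^F\otimes q\ \text{ a.e.,}\quad\text{for each countable }F\text{ with }D'\subset F\subset D.\tag{5}$$

**Lemma 1.** *A parent set exists if $D$ is countable or if $\mathcal N$ is ccc.*

*Proof.* For each countable $F\subset D$, disintegration and (4) give a kernel $q_F$ with $P^{F+e}=P^F\otimes q_F$ a.e. If $D$ is countable, take $D'=D$.

Now suppose that $\mathcal N$ is ccc. Let $(B_n)_{n\ge1}$ list a countable algebra generating the σ-algebra of $S_e$. Define the measurable function
$$H_F(\omega)=\sum_n2^{-n}\int q_F(B_n|\omega,x)^2\,P^F(dx|\omega)\in[0,1].$$
Let $F\subset G\subset D$ be countable. For a.e. $\omega$, both disintegration identities hold and $P^{F+e}$ is a marginal of $P^{G+e}$. For such $\omega$, the functions $q_F(B_n|\omega,\cdot)$ and $q_G(B_n|\omega,\cdot)$ are conditional expectations of $1_{B_n}(x_e)$ under $P^{G+e}(\cdot|\omega)$, given the coordinates in $F$ and in $G$ respectively. By orthogonality,
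$$H_G(\omega)-H_F(\omega)=\sum_n2^{-n}\int\big(q_G(B_n|\omega,x)-q_F(B_n|\omega,\pi_Fx)\big)^2P^G(dx|\omega)\quad\text{a.e.}\tag{6}$$
In particular, $H_F\le H_G$ a.e.

For each rational $r$, apply (∗) to the sets $\{H_F>r\}$, where $F$ ranges over the countable subsets of $D$. This selects countably many sets $F_{r,k}$. Their union $D'$, over all $r$ and $k$, is countable. For each countable $F\subset D$ and each $r$,
$$\{H_F>r\}\subset\bigcup_k\{H_{F_{r,k}}>r\}\subset\{H_{D'}>r\}$$
up to negligible sets. Hence $H_F\le H_{D'}$ a.e.

If also $F\supset D'$, the right side of (6) for the pair $D'\subset F$ therefore vanishes a.e. So for a.e. $\omega$ and $P^F(\cdot|\omega)$-almost every $x$, the measures $q_F(\cdot|\omega,x)$ and $q_{D'}(\cdot|\omega,\pi_{D'}x)$ agree on all $B_n$, and thus coincide. This is (5) with $q=q_{D'}$. □

**Proof of (i) and (ii).** Well-order $E$, in case (ii) with order type at most $\omega_1$. By Lemma 1, each $e$ has a parent set $D_e$ in $\{i:i<e\}$, with a kernel $q_e$. Let $f_e$ randomize $q_e$. On $Z=[0,1]^E$, with product Lebesgue measure $\lambda$, define recursively
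$$g_e(\omega,z)=f_e\big(\omega,(g_i(\omega,z))_{i\in D_e},z_e\big).$$
By transfinite induction, $g_e$ is measurable for $\mathcal C\otimes\sigma(z_i:i\le e)$. Hence (1) defines a kernel $K$.

We show that $\pi_IK=P^I$ a.e. by induction on $e=\max I$, the empty set being trivial. The set $F=D_e\cup(I\setminus\{e\})$ is countable and consists of predecessors of $e$. By the induction hypothesis, $\pi_FK$ is a limit on $F$, so $\pi_FK=P^F$ a.e. by (4). For each fixed $\omega$, the coordinate $z_e$ is independent of $(g_i(\omega,\cdot))_{i\in F}$. Together with (5), this gives
$$\pi_{F+e}K=(\pi_FK)\otimes q_e=P^F\otimes q_e=P^{F+e}\quad\text{a.e.}$$
Projecting onto $I$ completes the induction.

**Proof of (iii).** The following lemma adds a coordinate without changing the existing kernel at any $\omega$.

**Lemma 2.** *Let $|D|\le\aleph_1$ and $e\in E\setminus D$, and let $K$ be a limit on $D$. There is a limit $L$ on $D+e$ with $\pi_DL=K$ everywhere.*

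*Proof.* Choose increasing sets $D_\xi$, $\xi\le\omega_1$, with $D_0=\emptyset$ and $D_{\omega_1}=D$, such that $D_\xi$ is countable for $\xi<\omega_1$ and unions are taken at limit ordinals. Put $K_\xi=\pi_{D_\xi}K$. We construct limits $L_\xi$ on $D_\xi+e$ that satisfy, at every $\omega$,
$$\pi_{D_\xi}L_\xi=K_\xi,\qquad\pi_{D_\eta+e}L_\xi=L_\eta\quad(\eta<\xi).\tag{7}$$

Start with $L_0=P^{\{e\}}$. Given $L_\xi$ with $\xi<\omega_1$, write $R=P^{D_{\xi+1}+e}$ and set
$$N=\{\pi_{D_{\xi+1}}R\ne K_{\xi+1}\}\cup\{\pi_{D_\xi+e}R\ne L_\xi\}.$$
Each of these two sets compares two limits on a countable set, so $N\in\mathcal N$ by (4). Disintegrate $L_\xi=K_\xi\otimes q$, and define
$$L_{\xi+1}=\begin{cases}R&\text{outside }N,\\K_{\xi+1}\otimes q&\text{on }N.\end{cases}$$
This kernel equals $R$ a.e., so it is a limit. Its marginals on $D_{\xi+1}$ and $D_\xi+e$ are $K_{\xi+1}$ and $L_\xi$. Outside $N$ this holds by the definition of $N$, and on $N$ it holds by (3). Thus (7) is preserved.

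At a limit ordinal $\delta\le\omega_1$, every finite subset of $D_\delta+e$ lies in some $D_\xi+e$ with $\xi<\delta$. By (7) and Theorem 1, the earlier kernels have a common extension $L_\delta$, which is a limit on $D_\delta+e$. The kernels $\pi_{D_\delta}L_\delta$ and $K_\delta$ have the same finite marginals everywhere, so they are equal. Finally, take $L=L_{\omega_1}$. □

Enumerate $E$ as $\{e_\alpha:\alpha<\kappa\}$ with $\kappa\le\omega_2$, and put $E_\alpha=\{e_\beta:\beta<\alpha\}$. Then $|E_\alpha|\le\aleph_1$ for $\alpha<\kappa$. Starting from the trivial kernel, construct limits on $E_\alpha$, $\alpha\le\kappa$, each having the earlier ones as marginals at every $\omega$. Use Lemma 2 at successor steps and Theorem 1 at limit steps. The last kernel is a limit on $E$.

**Interpretation as a conditional distribution.** Let $K$ be a limit, $A\subset S^I$ an event, $J\supset I$ finite, and $C\in\sigma(\Theta^J)$. Then
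$$\mathbb P(C\cap\{X^I\in A\})=\int_C(\pi_IP^J)(A|\omega)\,d\mathbb P=\int_CK(\pi_I^{-1}A|\omega)\,d\mathbb P.$$
Such sets $C$ form an algebra generating $\mathcal C$, so the two outer terms agree for all $C\in\mathcal C$. For fixed $C$, we then have two finite measures on $S^E$ that agree on cylinder sets, and hence on all events. □

## B Proof of Theorem 3

**Lemma 3.** *Assign a countable set $D_{ab}\subset E$ to each unordered pair of distinct points of $E$. Suppose either that $|E|\ge\aleph_3$, or that $|E|\ge\aleph_2$ and $D_{ab}=D_a\cup D_b$ for countable sets $D_i$. Then there are distinct $a,b,c$ with $c\notin D_{ab}$, $b\notin D_{ac}$ and $a\notin D_{bc}$.*

*Proof.* In the first case, take disjoint sets $A,B,C\subset E$ of sizes $\aleph_1,\aleph_2,\aleph_3$. Choose $c\in C$ outside $\bigcup_{a\in A,b\in B}D_{ab}$. Then choose $b\in B$ outside $\bigcup_{a\in A}D_{ac}$, and finally $a\in A\setminus D_{bc}$.

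In the second case, take $A$ of size $\aleph_1$, and $B$ of size $\aleph_1$ disjoint from $A\cup\bigcup_{a\in A}D_a$. Choose $c$ outside $A\cup B\cup\bigcup_{i\in A\cup B}D_i$. Then choose $b\in B\setminus D_c$, and finally $a\in A\setminus(D_b\cup D_c)$. □

**Projectivity.** Let $I\subset J$ and $|\theta\cap J|\le2$. If $|\theta\cap I|=2$, both $\pi_IP^J(\cdot|\theta)$ and $P^I(\cdot|\theta)$ are uniform subject to the same constraint. Otherwise, both are uniform on $S^I$. The exceptional set is therefore contained in $\{\theta:|\theta\cap J|\ge3\}$.

This set is negligible in (i). In (ii) it is finite, and the negligible sets are exactly the countable ones, since every uncountable Borel set carries an atomless probability measure. All existence claims now follow from Theorem 2.

**The obstruction.** For a limit $K$, put $h_{ab}(\theta)=K(\{x_a\ne x_b\}|\theta)$. Suppose that we have sets $D_{ab}$ to which Lemma 3 applies, and that
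$$h_{ab}(\{a,b,c\})=1\quad\text{whenever }c\notin D_{ab}\cup\{a,b\}.\tag{8}$$
For the triple given by the lemma, the signs $x_a,x_b,x_c$ are then pairwise different with probability one under $K(\cdot|\{a,b,c\})$. This is impossible. It remains to find such sets $D_{ab}$ in each case.

**Proof of (i).** Let $|E|\ge\aleph_3$ and suppose that $K$ is a limit. The point mass at $\{a,b\}$ is one of the priors, so $h_{ab}(\{a,b\})=1$. By measurability, $h_{ab}(\theta)$ depends only on $\theta\cap D_{ab}$ for some countable $D_{ab}$. This gives (8).

Let $|E|\ge\aleph_2$ and suppose that $K$ comes from a sampler. By joint measurability, there are countable sets $D_i$ such that $g_i(\theta,z)$ depends only on $\theta\cap D_i$ and $z$. Then (8) holds with $D_{ab}=D_a\cup D_b$.

**Proof of (ii).** Let $2^{\aleph_0}\ge\aleph_3$ and suppose that $K$ is a limit. We have $\pi_{\{a,b\}}K=P^{\{a,b\}}$ at all but countably many $\theta$. Hence the set $D_{ab}$ of those $c\notin\{a,b\}$ with $h_{ab}(\{a,b,c\})\ne1$ is countable, and (8) holds. □

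## C Proof of Theorem 4

If $\mathcal N$ is ccc, samplers exist by Theorem 2(i). Suppose instead that $A_\xi$, $\xi<\omega_1$, are disjoint sets in $\mathcal C\setminus\mathcal N$.

**Construction of the family.** Let $\Gamma$ be a set of larger cardinality than the set of all functions $\Omega\to\mathbb N\cup\{\infty\}$. A *node* is a function $s:\xi+1\to\Gamma$ with $\xi<\omega_1$. A *branch* is a function $t:\omega_1\to\Gamma$. Write $t_\xi$ for the node obtained by restricting $t$ to $\xi+1$. Let $E$ consist of all nodes and branches, with axes $\{-1,1\}$.

Let $(\varepsilon_i)_{i\in E}$ be independent fair signs, with joint law $\mu$. Let $\mu_\xi$ be the law of the process given by $x_s=\varepsilon_s$ at nodes and $x_t=\varepsilon_{t_\xi}$ at branches. Put $P^I=\pi_I\mu_\xi$ on $A_\xi$, and $P^I=\pi_I\mu$ outside $\bigcup_\xi A_\xi$.

Fix a finite $I$. For all sufficiently large $\xi<\omega_1$, the nodes $t_\xi$ of the branches $t\in I$ are distinct and lie outside $I$, so that $\pi_I\mu_\xi=\pi_I\mu$. Thus $P^I$ differs from $\pi_I\mu$ on only countably many of the sets $A_\xi$, and is measurable. The family is projective at every $\omega$.

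**Nonexistence of a sampler.** Suppose that $(g_i)$ is a sampler, and put $v_i(\omega)=g_i(\omega,\cdot)\in L^2(\lambda)$. Each $g_i$ is $\mathcal C\otimes\mathcal Z_i$-measurable for some countably generated $\mathcal Z_i\subset\mathcal Z$. Hence all the vectors $v_i(\omega)$, $\omega\in\Omega$, lie in the separable subspace $U_i=L^2(\mathcal Z_i,\lambda)$. The two-dimensional marginals give
$$\|v_s-v_{s'}\|=\sqrt2\quad\text{a.e., for distinct nodes }s,s',\tag{9}$$
$$v_t=v_{t_\xi}\quad\text{a.e. on }A_\xi,\text{ for each branch }t.\tag{10}$$

We choose a branch $t$ recursively. Suppose that $t(\eta)$ is defined for $\eta<\xi$. Let $W_\xi$ be the closed linear span of the spaces $U_{t_\eta}$, $\eta<\xi$. It is separable, so it has a dense sequence $(w_n)$. For $\gamma\in\Gamma$, let $s_\gamma$ be the node that continues the chosen values with $\gamma$ at $\xi$. Define
$$n_\gamma(\omega)=\min\{n:\|v_{s_\gamma}(\omega)-w_n\|<1/2\},\qquad\min\emptyset=\infty.$$
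By the choice of $\Gamma$, there are $\gamma\ne\gamma'$ with $n_\gamma=n_{\gamma'}$. Wherever this function is finite, $\|v_{s_\gamma}-v_{s_{\gamma'}}\|<1$. By (9), it is therefore infinite a.e. Setting $t(\xi)=\gamma$ gives
$$\operatorname{dist}(v_{t_\xi},W_\xi)\ge1/2\quad\text{a.e.}\tag{11}$$

Once $t$ is complete, choose $\omega_\xi\in A_\xi$ at which (10) and (11) both hold. This is possible because $A_\xi$ is not negligible. For $\eta<\xi$, we have $v_t(\omega_\eta)\in U_{t_\eta}\subset W_\xi$, and so
$$\|v_t(\omega_\xi)-v_t(\omega_\eta)\|\ge1/2.$$
The separable space $U_t$ thus contains an uncountable $1/2$-separated set, which is a contradiction.

**Domination.** It remains to show that $\mathcal P$ is dominated if $\mathcal N(\mathcal P)$ is ccc. This is a known exhaustion argument (compare [12]), which we include for completeness.

For $P\in\mathcal P$, apply (∗) to the $P$-null sets, and let $C_P$ be the complement of the resulting union. Then $P(C_P)=1$, and every measurable $P$-null subset of $C_P$ is negligible. Next apply (∗) to the sets $C_P$. We obtain a sequence $(P_n)_{n\ge1}$ such that $\bigcup_nC_{P_n}$ has probability one under every $P\in\mathcal P$. A set that is null for all $P_n$ meets each $C_{P_n}$ in a negligible set, and is therefore negligible. Hence $\sum_n2^{-n}P_n$ dominates $\mathcal P$. □

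## D Proof of Theorem 5

**Proof of (i).** Each $\Theta^I$ takes values in a standard Borel space, so its conditional law given $Y$ is represented by a kernel on $W$ [8, Theorem 6.3]. By uniqueness of conditional laws, these kernels are conditionally projective under the law of $Y$. Theorem 2(i) gives a limit $k$ on $W$. The events $A$ with $k(A|Y)=\mathbb P(\Theta^E\in A|Y)$ almost surely form a λ-system containing the cylinder sets. They therefore include all events.

**Proof of (ii).** Fix a finite $I$ and an event $A$ in the range space of $\Theta^I$. Let $k^J$ be the kernel belonging to the index $T^J$. For finite $J\supset I$,
$$\mathbb P(\Theta^I\in A|X^J)=(\pi_Ik^J)\big(A\,\big|\,\varphi_J(T(X^E))\big)\quad\text{a.s.}$$
These variables lie in the closed subspace $L^2(\sigma(T(X^E)))$. The spaces $L^2(\sigma(X^J))$ increase with $J$, and their union is dense in $L^2(\sigma(X^E))$. Hence the net above converges in $L^2$ to $\mathbb P(\Theta^I\in A|X^E)$, which must lie in the same closed subspace. It follows that
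$$\mathbb P(\Theta^I\in A|X^E)=\mathbb P(\Theta^I\in A|T(X^E))\quad\text{a.s.}$$
Let $k$ be the kernel from (i) for $Y=T(X^E)$. Then $k(\cdot|T(X^E))$ represents the posterior on cylinder sets, and by the π-λ theorem on all events. □

## E Proof of Theorem 6

We use the following observation twice.

**Lemma 4.** *Let $g_A$, $A\in\mathcal V$, be $[0,1]$-valued random variables. Suppose that $g_V=1$ a.s., that $g_{A\cup B}=g_A+g_B$ a.s. for disjoint $A,B$, and that $A\mapsto\mathbb Eg_A$ is countably additive. Then $(g_A)$ is a weak conditional on $V$.*

*Proof.* If $A$ is the disjoint union of sets $A_n$, finite additivity gives $g_A\ge\sum_ng_{A_n}$ a.s. The two sides have the same expectation, so they are equal a.s. □

**Proof of (i).** Let $E^*$ be the set of pairs $(i,A)$ with $i\in E$ and $A$ an event in $V_i$. For finite $F\subset E^*$, let $I(F)$ be the set of axes occurring in $F$. Define $\chi_F:V^{I(F)}\to\{0,1\}^F$ by $\chi_F(x)_{(i,A)}=1_A(x_i)$, and put
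$$R^F(\{y\}|\omega)=Q^{I(F)}(\chi_F^{-1}\{y\}|\omega).$$
These finitely many numbers sum to one a.e., so a change on a null set makes $R^F$ a kernel. By finite additivity and consistency of the $Q^I$, the family $(R^F)$ is conditionally projective. Theorem 2(i) gives a sampler $(g_{i,A})$ on some $(Z,\lambda)$.

Fix $i$. Any identity between finitely many indicators on $V_i$ has probability one under the corresponding $R^F$, a.e. The variables $g_{i,A}$ therefore satisfy it almost surely under $\mathbb P\otimes\lambda$. Their expectations $\mathbb E\,Q^{\{i\}}(A|\cdot)$ are countably additive in $A$. By Lemma 4 and admissibility, there is a kernel $k_i$ from $\Omega\times Z$ to $V_i$ with $k_i(A|\cdot)=g_{i,A}$ almost surely, for each $A$.

Products of probability measures exist on arbitrary products of measurable spaces, so we may define
$$K(\cdot|\omega)=\int\bigotimes_{i\in E}k_i(\cdot|\omega,z)\,\lambda(dz).$$
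The integrand is measurable in $(\omega,z)$ on finite-dimensional rectangles, and hence on all events. Thus $K$ is a kernel. For a rectangle $A=\prod_{i\in I}A_i$, Fubini's theorem gives
$$(\pi_IK)(A|\omega)=\int\prod_{i\in I}g_{i,A_i}(\omega,z)\,\lambda(dz)=Q^I(A|\omega)\quad\text{a.e.}$$
The events on which two weak conditionals agree a.e. form a λ-system, so the identity extends to all events in $V^I$.

Given a weak conditional $Q$ on $V^E$, apply this construction to its finite marginals. The same λ-system argument shows that $K$ agrees with $Q$ a.e. on each event. Hence $V^E$ is admissible.

**Proof of (ii).** Condition (a) is clearly necessary, and (b) is necessary by monotone convergence. Conversely, assume both, and let $(g_A)_{A\in\mathcal V}$ be a sampler from Theorem 2(i). By Lemma 4, it is a weak conditional on $V$ over $(\Omega\times Z,\mathbb P\otimes\lambda)$. Admissibility gives a kernel version, that is, a measurable map $m:\Omega\times Z\to\mathbf M(V)$ with $m(\cdot)(A)=g_A$ almost surely for each $A$. Let $K(\cdot|\omega)$ be the law of $m(\omega,\cdot)$ under $\lambda$. By Fubini's theorem, its marginal on each finite $I\subset\mathcal V$ equals $P^I$ a.e.

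Finally, let $Q$ be a weak conditional on $\mathbf M(V)$. Its images in the standard Borel spaces $[0,1]^I$ have kernel versions $P^I$. These are conditionally projective and satisfy (a). The set function $\bar Q(B)=\mathbb E\,Q(B|\cdot)$ is a probability measure on $\mathbf M(V)$, and the mean in (b) is $A\mapsto\int m(A)\,\bar Q(dm)$, which is countably additive. The kernel just constructed agrees with $Q$ a.e. on each cylinder set, and hence on each event. Thus $\mathbf M(V)$ is admissible. □
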